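\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
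\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Reformulations of Quantum Relative Entropy Optimization Problems:\\ A Strict Hierarchy of Entropy Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvers for quantum relative entropy optimization offer several families of entropy cones, and the cost of an interior-point step depends strongly on which family is used. He, Saunderson and Fawzi obtained large savings on slices where the relative entropy becomes a difference of von Neumann entropies, and proposed detecting such structure automatically. We study how far reformulation can go when auxiliary variables, arbitrary convex semialgebraic constraints, and any finite number of cones of any size are allowed. First, we prove that the exponential, quantum conditional entropy, quantum relative entropy and operator relative entropy cones form a strict hierarchy. In particular, the $2\times2$ quantum relative entropy cannot be modelled by differences of entropies and exponential cones, even though it is a limit of conditional entropies. Likewise, the $2\times2$ operator relative entropy cannot be modelled by any collection of quasi-entropies. Second, for a class of slices that includes all pairs of unital positive maps, we determine exactly when a reformulation by differences of entropies exists. Auxiliary variables never help, and the answer is given by one trace identity that can be tested at a single random point. The main tool is a conservation law for the logarithms appearing in a conic model, which we derive from Ax's theorem.
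\end{abstract}

\section{Introduction}\label{sec:intro}

For positive semidefinite matrices $X$ and $Y$ with $\ker Y\subseteq\ker X$, which we write as $X\ll Y$, the quantum relative entropy is
\begin{equation*}
S(X\|Y)\coloneqq\tr[X\log X]-\tr[X\log Y].
\end{equation*}
This function is jointly convex, and its epigraph
\begin{equation*}
\cK^n_{\mathrm{qre}}\coloneqq\{(t,X,Y)\in\R\times\HH^n_+\times\HH^n_+ : X\ll Y,\ t\geq S(X\|Y)\}
\end{equation*}
has an optimal self-concordant barrier~\cite{FS} that is implemented in several solvers~\cite{Hypatia,KT,QICS}. The case $n=1$ is the exponential cone, up to a linear change of coordinates. Two related families are also available~\cite{QICS}. With $S(X)\coloneqq-\tr[X\log X]$, these are the quantum conditional entropy cones and the operator relative entropy cones,
\begin{align*}
\cK^{n,m}_{\mathrm{qce}}&\coloneqq\{(t,Z)\in\R\times\HH^{nm}_+ : t\geq S(\tr_1^{n,m}Z)-S(Z)\},\\
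\cK^{n}_{\mathrm{ore}}&\coloneqq\cl\{(T,X,Y)\in\HH^n\times\HH^n_{++}\times\HH^n_{++} : T\succeq D_{\mathrm{op}}(X\|Y)\},
\end{align*}
where $D_{\mathrm{op}}(X\|Y)\coloneqq-X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}$. In this paper, we ask which of these families can stand in for which others.

\paragraph{Exploiting structure by reformulation}
The choice of cone has a large effect on running times. He, Saunderson and Fawzi~\cite{HSF} studied the slices
\begin{equation*}
\cK^{\cG,\cH}_{\mathrm{qre}}\coloneqq\cl\{(t,X)\in\R\times\HH^n_{++} : t\geq S(\cG(X)\|\cH(X))\}
\end{equation*}
defined by positive linear maps $\cG$ and $\cH$. In each of their applications, the term $\tr[\cG(X)\log\cH(X)]$ reduces to a sum of entropies, which removes the most awkward part of the Hessian. For $\cK^{n,m}_{\mathrm{qce}}$, their factorization step costs $O(m^6)$ flops, compared with $O(n^6m^6)$ for the full quantum relative entropy cone. They conclude by asking for software that finds such structure automatically.

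To design this software, one needs to know what there is to find. The structure need not be visible in $\cG$ and $\cH$, as it might only appear after introducing new variables. The next two examples show why this possibility has to be taken seriously.

\begin{example}\label{ex:entropy}
For $X\succeq0$ and $y>0$, the inequality $t\geq-yS(X/y)$ holds exactly when there is a vector $\lambda_1\geq\dots\geq\lambda_n\geq0$ that majorizes the spectrum of $X$ and satisfies $t\geq\sum_i\lambda_i\log(\lambda_i/y)$. Majorization is a semidefinite representable condition~\cite{BTN}. So the quantum entropy cone can be replaced by semidefinite and exponential cones, although it involves a matrix logarithm.
\end{example}

\begin{example}\label{ex:limit}
Restricting $\cK^{2,n}_{\mathrm{qce}}$ to block diagonal matrices $Z=X\oplus Y$ gives the epigraph of
\begin{equation}\label{eq:chi}
\chi(X,Y)\coloneqq S(X+Y)-S(X)-S(Y).
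\end{equation}
For $Y\succ0$, differentiating $S$ at $Y$ gives
\begin{equation*}
S(X\|Y)=\lim_{s\downarrow0}\ \bigl(s^{-1}\chi(sX,Y)+(1-\log s)\tr X\bigr).
\end{equation*}
The quantum relative entropy is therefore a limit of functions that each need only one conditional entropy cone of fixed size.
\end{example}

\paragraph{Lifts of convex sets}
Exact reformulations are studied under the name of lifts~\cite{GPT}. Fawzi~\cite{Fawzi} showed that the $3\times3$ positive semidefinite cone has no second-order cone lift. Averkov~\cite{Averkov} and Saunderson~\cite{Saunderson} extended this to products of cones with short chains of faces, and Scheiderer~\cite{Scheiderer} found convex semialgebraic sets with no semidefinite lift. These obstructions rely on the available cones being small or algebraic, and the families above are neither. On the constructive side, Fawzi, Saunderson and Parrilo~\cite{FSP} approximate these entropy functions by semidefinite programs, and use a tensor product identity to express $S(X\|Y)$ through $D_{\mathrm{op}}$. Fawzi and Saunderson~\cite{FS} propose studying the modelling power of lifts over the quantum relative entropy cone. We are not aware of earlier work that separates any two of the three matrix families when their sizes are unrestricted.

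\paragraph{Contributions}
We use a generous notion of reformulation. A \emph{model} of a convex set $\cK$ over a family of cones is an exact description
\begin{equation}\label{eq:model}
\cK=\{\mathcal{A}(z) : z=(z_0,z_1,\dots,z_r)\in\cC,\ z_1\in\cK_1,\ \dots,\ z_r\in\cK_r\},
\end{equation}
where $\mathcal{A}$ is affine, $\cK_1,\dots,\cK_r$ belong to the family, and $\cC$ is \emph{any} convex semialgebraic set. There is no bound on $r$ or on the sizes of the cones. Linear, second-order, semidefinite and hyperbolicity cone constraints can all be placed in $\cC$.

A \emph{difference-of-entropies cone} is the epigraph of any positively homogeneous convex function that is a real linear combination of entropies of linear maps. This class contains the cones used in~\cite{HSF} for conditional entropy, key rates, rate-distortion and channel capacities. A \emph{quasi-entropy cone} is the epigraph of the quantum $f$-divergence of an arbitrary operator convex function. These cones and their slices are the subject of the self-concordance theorem of~\cite{HSF}. Both classes are defined precisely in Section~\ref{sec:prelim}.

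\begin{theorem}\label{thm:hierarchy}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The cone $\cK^{2,2}_{\mathrm{qce}}$ has no model over exponential cones.
\item The cone $\cK^2_{\mathrm{qre}}$ has no model over exponential cones and difference-of-entropies cones.
\item The cone $\cK^2_{\mathrm{ore}}$ has no model over quasi-entropy cones.
\end{enumerate}
Statements (i) and (ii) remain true if the matrix arguments are restricted to any convex neighbourhood of the identity.
\end{theorem}

Conditional entropy cones are slices of quantum relative entropy cones, and the latter are quasi-entropy cones. Hence the classes of sets that have models over
\begin{equation*}
\{\mathrm{exp}\},\qquad\{\mathrm{exp},\mathrm{qce}\},\qquad\{\mathrm{qre}\},\qquad\{\mathrm{qre},\mathrm{ore}\}
\end{equation*}
form a strictly increasing chain. Table~\ref{tab:summary} summarizes the three separations.

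\begin{table}[t]
\centering
\small
\caption{The separations in Theorem~\ref{thm:hierarchy}. Each row allows arbitrary convex semialgebraic constraints, and cones of unrestricted number and size.}\label{tab:summary}
\begin{tabular}{llc}
\toprule
\textbf{Cones available} & \textbf{Examples that can be modelled} & \textbf{No model}\\
\midrule
Exponential & Quantum entropy, classical relative entropy & $\cK^{2,2}_{\mathrm{qce}}$\\
Exponential, difference of entropies & Key rate and channel capacity cones of~\cite{HSF} & $\cK^{2}_{\mathrm{qre}}$\\
Quasi-entropy & Every slice $\cK^{\cG,\cH}_{\mathrm{qre}}$ & $\cK^{2}_{\mathrm{ore}}$\\
\bottomrule
\end{tabular}
\end{table}

Since a universal reformulation does not exist, we next ask which individual slices reduce to differences of entropies. Our second result answers this under a hypothesis that can be checked by linear algebra. The hypothesis holds whenever $\cG(\I)$ and $\cH(\I)$ are positive multiples of the identity.

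\begin{theorem}\label{thm:detect}
Let $\cG,\cH:\HH^n\to\HH^m$ be positive linear maps. Suppose that there is an $X_0\in\HH^n$ such that $\cH(X_0)=\I$ and $M\coloneqq\cG(X_0)$ commutes with every $\cH(X)$. Let $c_1,\dots,c_q$ be the distinct eigenvalues of $M$, and let $\cH_j(X)$ be the restriction of $\cH(X)$ to the eigenspace of $c_j$. Then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The cone $\cK^{\cG,\cH}_{\mathrm{qre}}$ has a model over difference-of-entropies cones.
\item $\tr[\cG(X)\cH(X)^{-1}]=\tr M$ for all $X\succ0$.
\item $S(\cG(X)\|\cH(X))=\sum_{j=1}^qc_jS(\cH_j(X))-S(\cG(X))$ for all $X\succ0$.
\end{enumerate}
\end{theorem}

The identity in (b) is rational in $X$. If it fails, then it fails at almost every point. Evaluating it at one random point therefore either produces the reformulation (c), or proves that no model of any size exists.

In Section~\ref{sec:law}, we prove a conservation law that is satisfied by every exact model. We use it to prove Theorem~\ref{thm:detect} in Section~\ref{sec:detect}, and parts (i) and (ii) of Theorem~\ref{thm:hierarchy} in Section~\ref{sec:separate}. Part (iii) uses a separate combinatorial argument, also given in Section~\ref{sec:separate}.

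Several ingredients come from other areas. Sums of the form $\sum_kw_k\,d\varphi_k/\varphi_k$, and the fact that they vanish on the Shannon entropy, appear in the work of Cathelineau and Kontsevich on infinitesimal dilogarithms~\cite{Cathelineau,EVG}. Lemma~\ref{lem:ax} is a known consequence of Ax's work~\cite{Ax}, see~\cite[Fact 6.4]{Kirby}. Our use of Ramsey's theorem follows~\cite{Averkov,Saunderson}. Differential algebra has also recently been used to exclude closed formulas for the relative entropy of entanglement~\cite{Liouvillian}. That is a different question from ours, as a function can have a model without having a closed formula.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\HH^n$, $\HH^n_+$ and $\HH^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices, and $\tr_1^{n,m}$ for the partial trace over the first factor of $\mathbb{C}^n\otimes\mathbb{C}^m$. The symbols $\sigma_x$ and $\sigma_z$ denote Pauli matrices. Given a pair $(X,Y)$, we write $E_a$ and $Q_b$ for the spectral projections of $X$ and $Y$ at the eigenvalues $a$ and $b$. Semialgebraic sets may have arbitrary real coefficients, and need not be closed.

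\paragraph{Entropy cones}
Let $D$ be a convex semialgebraic cone, and let $\cN_1,\dots,\cN_q$ be linear maps that send $D$ to positive semidefinite matrices. Let $c_1,\dots,c_q$ be nonzero real numbers of either sign. Suppose that
\begin{equation}\label{eq:doe}
\gamma(x)=\sum_{j=1}^qc_j\tr[\cN_j(x)\log\cN_j(x)]\ \text{ is convex on $D$,}\qquad\text{and}\qquad\sum_{j=1}^qc_j\tr\cN_j(x)=0\ \text{ on $D$.}
\end{equation}
The second condition says that $\gamma$ is positively homogeneous. We call $\epi\gamma$ a \emph{difference-of-entropies cone}.

For an operator convex function $h$ on $(0,\infty)$, the \emph{quasi-entropy} is
\begin{equation}\label{eq:quasi}
S_h(X\|Y)\coloneqq\sum_{a,b}a\,h(b/a)\tr[E_aQ_b].
\end{equation}
Here $a\,h(b/a)$ is defined by its limit if exactly one of $a,b$ is zero, is zero if both are, and $\infty\cdot0=0$. This function is convex and positively homogeneous on $\HH^n_+\times\HH^n_+$~\cite{HM}, and the set where it is finite is semialgebraic. We call $\epi S_h$ a \emph{quasi-entropy cone}. The choice $h=-\log$ gives $\cK^n_{\mathrm{qre}}$. Our sign is opposite to that of~\cite{HSF}, where hypographs are used.

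\paragraph{Models}
Having a model is preserved by affine images, affine preimages, and intersections with convex semialgebraic sets. Consider a model~\eqref{eq:model} of the epigraph of a convex function $f$, where $\cK_i=\epi\gamma_i$ and $z_i=(t_i,x_i)$. We move the constraints $x_i\in\dom\gamma_i$ into $\cC$, and write $g_i(z)=\gamma_i(x_i)-t_i$ and $\mathcal{A}=(\tau,\pi)$. The functions $g_i$ are then finite and convex on $\cC$, and
\begin{equation}\label{eq:normal}
f(p)=\min\{\tau(z) : z\in\cZ,\ \pi(z)=p\},\qquad\text{where}\quad\cZ\coloneqq\{z\in\cC : g_1(z)\leq0,\dots,g_r(z)\leq0\}.
\end{equation}
The minimum is attained for every $p\in\dom f$. We call any minimizer a \emph{lift} of $p$.

\paragraph{Logarithmic functions}
A function on a semialgebraic set is \emph{logarithmic} if it has a presentation as a finite sum
\begin{equation}\label{eq:presentation}
\alpha+\sum_kw_k\log\varphi_k,
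\end{equation}
where $\alpha$, $w_k$ and $\varphi_k>0$ are semialgebraic functions, not necessarily continuous. We fix the following presentations.
\begin{itemize}
\item For~\eqref{eq:doe}, each eigenvalue $\lambda$ of $\cN_j(x)$, listed in order and with multiplicity, contributes a term with $w=c_j\lambda$ and $\varphi=\lambda$.
\item For $S(X\|Y)$, each pair of eigenvalues $a$ of $X$ and $b$ of $Y$, listed in the same way, contributes a term with $w=a\tr[E_aQ_b]/(\tr E_a\tr Q_b)$ and $\varphi=a/b$.
\end{itemize}
If one of the eigenvalues involved is zero, then $w=0$ and we put $\varphi=1$.

\paragraph{Definability}
Logarithmic functions are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. We use two facts about this structure~\cite{vdD,vdDM}. First, a definable family of nonempty sets has a definable selection. Second, given finitely many definable functions, their domain has a decomposition into finitely many cells, on each of which all of the functions are analytic and have constant sign. The open cells are connected, and their union is dense if the domain is open.

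\section{A conservation law for exact models}\label{sec:law}

Throughout this section, $f$ is a convex logarithmic function that is analytic on $\interior\dom f$, with presentation~\eqref{eq:presentation}. We consider a model~\eqref{eq:normal} of $f$ over exponential and difference-of-entropies cones, and write $g_i=\alpha_i+\sum_kw_{ik}\log\varphi_{ik}$.

\begin{definition}\label{def:regular}
Let $U\subseteq\R^d$ be open and connected. Analytic maps $p$, $z$ and $\beta$ on $U$ form a \emph{regular family} if the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item For each $u\in U$, we have $p(u)\in\interior\dom f$, the point $z(u)$ is a lift of $p(u)$, and $\beta(u)\in\R^r_+$.
\item For each $u\in U$, we have $\beta_i(u)g_i(z(u))=0$ for all $i$, and $z(u)$ minimizes over $\cC$ the Lagrangian
\begin{equation*}
\Lambda_u(z)\coloneqq\tau(z)-\inp{\nabla f(p(u))}{\pi(z)}+\sum_i\beta_i(u)g_i(z).
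\end{equation*}
\item The functions $\beta_i$, the terms in the presentations of $f$ at $p(u)$ and of $g_i$ at $z(u)$, and the eigenvalues that enter these terms, are all analytic and of constant sign on $U$.
\end{enumerate}
\end{definition}

Along a regular family, we regard $w_k$, $w_{ik}$, $\ell_k\coloneqq\log\varphi_k$ and $\ell_{ik}\coloneqq\log\varphi_{ik}$ as functions of $u$. The main result of this section says that the logarithms in $f$ must be supplied by the cones in the model, with exactly the right weights.

\begin{theorem}\label{thm:law}
For every regular family and all $u,u'\in U$,
\begin{equation}\label{eq:law}
\sum_kw_k(u)\,d\ell_k(u')=\sum_i\beta_i(u)\sum_kw_{ik}(u)\,d\ell_{ik}(u').
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:law-proof}.
\end{proof}

The set $\cC$ does not appear in~\eqref{eq:law}. Moreover, if $\cK_i$ is a difference-of-entropies cone, then~\eqref{eq:doe} gives
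\begin{equation}\label{eq:invisible}
\sum_kw_{ik}\,d\ell_{ik}=\sum_jc_j\sum_{\lambda>0}\lambda\,\frac{d\lambda}{\lambda}=d\Bigl(\sum_jc_j\tr\cN_j\Bigr)=0.
\end{equation}
Such cones therefore drop out of~\eqref{eq:law} when $u'=u$, however large they are. This is what allows us to treat the whole family at once.

\subsection{Multiplier preliminaries}

We first show that regular families exist.

\begin{lemma}\label{lem:multipliers}
After shrinking $\cC$ and discarding some of the constraints, without changing $\cZ$, the following holds. Let $U_0\subseteq\R^d$ be open and let $p:U_0\to\interior\dom f$ be semialgebraic. Then there are definable maps $z$ and $\beta$, and a cell decomposition of $U_0$, such that $(p,z,\beta)$ is a regular family on each open cell. If $p(U_0)$ lies in a compact subset of $\interior\dom f$, then $\beta$ is bounded.
\end{lemma}
\begin{proof}
Replace $\cC$ by $\cC\cap\aff\cZ$. Suppose that $g_i$ vanishes on all of $\cZ$. Take $z\in\cC$ and a point $z^\circ$ in the relative interior of $\cZ$. Then $g_i$ vanishes on an initial part of the segment from $z^\circ$ to $z$. On the open segment, the matrices in the definition of $g_i$ have constant kernels, so $g_i$ is analytic there. It is also continuous on the closed segment. Hence $g_i(z)=0$, and the constraint can be discarded.

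Each remaining constraint is strict at some point of $\cZ$. Averaging these points gives $\bar z\in\cC$ with $g_i(\bar z)<0$ for all $i$. Now let $y=\nabla f(p(u))$. By~\eqref{eq:normal} and the convexity of $f$, every lift of $p(u)$ minimizes $\tau-\inp{y}{\pi}$ over $\cZ$, with optimal value $f(p(u))-\inp{y}{p(u)}$. Slater's condition provides multipliers $\beta(u)$ as in Definition~\ref{def:regular}(ii). Evaluating the Lagrangian at $\bar z$ gives
\begin{equation*}
\sum_i\beta_i(u)\,|g_i(\bar z)|\leq\tau(\bar z)-f(p(u))+\inp{y}{p(u)-\pi(\bar z)},
\end{equation*}
which proves the last statement. The conditions on $(z,\beta)$ are definable, so a definable selection followed by a cell decomposition completes the proof.
\end{proof}

\subsection{Derivation preliminaries}

Let $\F$ be the field of fractions of the real analytic functions on $U$. By a \emph{derivation}, we mean an $\R$-linear map $\delta:\F\to\F$ that satisfies the product rule. Partial derivatives are examples. However, derivations need not be continuous, and they need not satisfy $\delta(\log\varphi)=\delta\varphi/\varphi$. For a positive analytic function $\varphi$, we measure the failure of this rule by
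\begin{equation*}
\eta_\varphi(\delta)\coloneqq\delta\varphi/\varphi-\delta(\log\varphi).
\end{equation*}
The next lemma says that a semialgebraic constraint cannot distinguish these derivations from ordinary ones.

\begin{lemma}\label{lem:tangent}
Let $\xi:U\to\R^N$ be an analytic map with values in a semialgebraic set $A$, and let $\delta$ be a derivation. For every $u$ in a dense open subset of $U$, there is a smooth curve $s\mapsto\tilde\xi(s)$ in $A$, defined for $s$ in a neighbourhood of $0$, with $\tilde\xi(0)=\xi(u)$ and $\tilde\xi'(0)=(\delta\xi)(u)$.
\end{lemma}
\begin{proof}
Let $\mathcal{I}$ be the ideal of real polynomials $q$ with $q\circ\xi=0$, and let $V$ be its zero set. The ideal is prime because $U$ is connected, so $V$ is irreducible. Describe $A$ by sign conditions on polynomials $q_1,\dots,q_l$. Discard the points $u$ at which $\delta\xi$ is undefined, $\xi(u)$ is a singular point of $V$, or some $q_j\notin\mathcal{I}$ vanishes at $\xi(u)$. The discarded points lie in the zero set of a nonzero analytic function.

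For any other $u$, each $q_j$ has constant sign on a neighbourhood of $\xi(u)$ in $V$, so this neighbourhood lies in $A$. Near $\xi(u)$, the set $V$ is a manifold whose tangent space is $\{v : \inp{\nabla q(\xi(u))}{v}=0\text{ for all }q\in\mathcal{I}\}$, see~\cite[Section 3.3]{BCR}. For $q\in\mathcal{I}$, the product rule gives $\inp{\nabla q(\xi)}{\delta\xi}=\delta(q\circ\xi)=0$. Hence $(\delta\xi)(u)$ is tangent to $V$, and the curve exists.
\end{proof}

We also need to know that there are many derivations. This follows from a theorem of Ax.

\begin{theorem}[{\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $\Delta$ be a set of derivations of a field of characteristic zero, and let $\F_\Delta$ be their common kernel. Suppose that $\varphi_j\neq0$ and $\delta\varphi_j=\varphi_j\delta\ell_j$ for all $\delta\in\Delta$ and $j=1,\dots,m$. If $\ell_1,\dots,\ell_m$ are $\mathbb{Q}$-linearly independent modulo $\F_\Delta$, then the transcendence degree of $\F_\Delta(\ell_1,\dots,\ell_m,\varphi_1,\dots,\varphi_m)$ over $\F_\Delta$ is at least $m+\rank(\delta\ell_j)_{\delta\in\Delta,\,j\leq m}$.
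\end{theorem}

\begin{lemma}\label{lem:ax}
Let $W_k$ and $\varphi_k>0$ be finitely many analytic functions on $U$, and let $\ell_k=\log\varphi_k$. If $\sum_kW_k\eta_{\varphi_k}(\delta)=0$ for every derivation $\delta$, then $\sum_kW_k(u)\,d\ell_k(u')=0$ for all $u,u'\in U$.
\end{lemma}
\begin{proof}
After reordering, let $\ell_1,\dots,\ell_m$ be a maximal subset that is $\mathbb{Q}$-linearly independent modulo constants. Then each $\ell_k$ differs by a constant from $\sum_{j\leq m}q_{kj}\ell_j$, with $q_{kj}\in\mathbb{Q}$. Clearing denominators and exponentiating gives a multiplicative relation between the functions $\varphi_k$, and so $\eta_{\varphi_k}=\sum_{j\leq m}q_{kj}\eta_{\varphi_j}$.

We claim that $\eta_{\varphi_1},\dots,\eta_{\varphi_m}$ are $\F$-linearly independent. Let $\rho$ be their rank, and let $N$ be the transcendence degree over $\R$ of $\F_0=\R(\ell_1,\dots,\ell_m,\varphi_1,\dots,\varphi_m)$. The $\R$-linear derivations from $\F_0$ to $\F$ form an $\F$-vector space of dimension $N$, and each of them extends to $\F$. Those that are annihilated by every $\eta_{\varphi_j}$ form a subspace of dimension $N-\rho$, and are determined by their values on $\ell_1,\dots,\ell_m$.

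Let $\Delta$ be the set of all derivations of $\F$ that are annihilated by every $\eta_{\varphi_j}$. We have just shown that $\rank(\delta\ell_j)_{\delta\in\Delta,\,j\leq m}=N-\rho$. The set $\Delta$ contains the partial derivatives, so $\F_\Delta=\R$. Theorem~\ref{thm:ax} gives $N\geq m+N-\rho$, which proves the claim.

The hypothesis now implies that $\sum_kW_kq_{kj}=0$ for each $j\leq m$. The conclusion follows from $d\ell_k=\sum_{j\leq m}q_{kj}\,d\ell_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{subsec:law-proof}

Fix a derivation $\delta$. Let $\xi(u)$ be the list of the coordinates of $z(u)$ and the values of all $\alpha_i$, $w_{ik}$ and $\varphi_{ik}$ at $z(u)$. This map takes values in the graph of a semialgebraic map on $\cC$. Take a curve $\tilde\xi$ in this graph as in Lemma~\ref{lem:tangent}. Along the curve, $\Lambda_u$ is a smooth function of the coordinates of $\tilde\xi(s)$, and it is minimized at $s=0$. Its derivative at $s=0$ therefore vanishes. As this holds for a dense set of $u$, we obtain the following identity in $\F$, where $y=\nabla f\circ p$:
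\begin{equation}\label{eq:stationary}
\delta(\tau\circ z)-\inp{y}{\delta p}+\sum_i\beta_i\Bigl(\delta\alpha_i+\sum_k\bigl(\ell_{ik}\,\delta w_{ik}+w_{ik}\,\delta\varphi_{ik}/\varphi_{ik}\bigr)\Bigr)=0.
\end{equation}
By the product rule, the expression that multiplies $\beta_i$ equals $\delta(g_i\circ z)+\sum_kw_{ik}\eta_{\varphi_{ik}}(\delta)$. Since $\beta_i\cdot(g_i\circ z)=0$ in the field $\F$, one of the two factors is zero, and so $\beta_i\,\delta(g_i\circ z)=0$. Using $\tau\circ z=f\circ p$, we can rewrite~\eqref{eq:stationary} as
\begin{equation}\label{eq:model-side}
\delta(f\circ p)-\inp{y}{\delta p}+\sum_i\beta_i\sum_kw_{ik}\eta_{\varphi_{ik}}(\delta)=0.
\end{equation}
Next, $p(u)$ minimizes $f-\inp{y(u)}{\cdot\,}$ over $\dom f$. The same argument, applied to the presentation of $f$, gives
\begin{equation}\label{eq:target-side}
\delta(f\circ p)-\inp{y}{\delta p}+\sum_kw_k\eta_{\varphi_k}(\delta)=0.
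\end{equation}
Subtracting~\eqref{eq:model-side} from~\eqref{eq:target-side} and applying Lemma~\ref{lem:ax} proves~\eqref{eq:law}. \qed

\section{Detecting differences of entropies}\label{sec:detect}

We begin with a necessary condition that applies to every slice. Recall that a positive linear map sends all positive definite matrices to matrices with a common kernel, and that the image of every Hermitian matrix annihilates this kernel. In particular, $S(\cG(X)\|\cH(X))$ is analytic on $\HH^n_{++}$ when $\cG(\I)\ll\cH(\I)$.

\begin{proposition}\label{prop:necessary}
Let $\cG,\cH:\HH^n\to\HH^m$ be positive linear maps with $\cG(\I)\ll\cH(\I)$. Suppose that $\cK^{\cG,\cH}_{\mathrm{qre}}$ has a model over difference-of-entropies cones. Let $X\succ0$ be a point at which $\cH(X)$ has the largest possible number of distinct eigenvalues, and let $Q_b$ be the spectral projections of $\cH(X)$. Then for all $V\in\HH^n$,
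\begin{equation}\label{eq:necessary}
\sum_{b>0}\frac{\tr[\cG(X)Q_b]\,\tr[\cH(V)Q_b]}{b\,\tr Q_b}=\tr\cG(V).
\end{equation}
\end{proposition}
\begin{proof}
The points $X$ in the statement form a dense open subset of $\HH^n_{++}$. On this set, the distinct eigenvalues $b$ and the projections $Q_b$ are locally analytic, and the derivative of $b$ in the direction $V$ is $\tr[\cH(V)Q_b]/\tr Q_b$.

Restrict the model to $X\succ0$, and apply Lemma~\ref{lem:multipliers} with $p$ equal to the identity map of $\HH^n_{++}$. On each open cell, the presentation of the quantum relative entropy gives
\begin{equation}\label{eq:oneform}
\sum_kw_k\,d\ell_k=d\tr\cG(X)-\sum_{b>0}\tr[\cG(X)Q_b]\,\frac{db}{b},
\end{equation}
where the last sum is over distinct eigenvalues. This one-form vanishes by Theorem~\ref{thm:law} and~\eqref{eq:invisible}. So~\eqref{eq:necessary} holds on a dense set, and it extends to the stated points by continuity.
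\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Since $\cH(X_0)=\I$, we have $\cH(X)\succ0$ for all $X\succ0$. Suppose that (a) holds. Taking $V=X_0$ in~\eqref{eq:necessary} gives (b) on a dense set, and hence everywhere.

Suppose that (b) holds, and fix $X\succ0$. Applying (b) at $X+sX_0$ shows that for all small $|s|$,
\begin{equation*}
0=\tr[(\cG(X)+sM)(\cH(X)+s\I)^{-1}]-\tr M=\sum_b\frac{\tr[(\cG(X)-M\cH(X))Q_b]}{b+s}.
\end{equation*}
The poles are distinct, so each numerator vanishes. Summing the numerators with weights $\log b$, and then with weights $1$, gives
\begin{equation*}
\tr[\cG(X)\log\cH(X)]=-\sum_jc_jS(\cH_j(X))\qquad\text{and}\qquad\tr\cG(X)=\sum_jc_j\tr\cH_j(X).
\end{equation*}
The first identity is (c).

Finally, suppose that (c) holds. Its right-hand side is continuous on $\HH^n_+$, and is convex and positively homogeneous because the left-hand side is. So $\cK^{\cG,\cH}_{\mathrm{qre}}$ is itself a difference-of-entropies cone, which gives (a).
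\end{proof}

\begin{example}
The test finds slices outside the block diagonal construction of~\cite[Section 4.3]{HSF}. Fix $K\in\HH^n$ that is not a multiple of the identity, and let
\begin{equation*}
\cG(X)=X,\qquad\cH(X)=\int_0^\infty e^{-s}e^{isK}Xe^{-isK}\,ds.
\end{equation*}
Integration by parts gives $X=\cH(X)-i[K,\cH(X)]$, so $\tr[X\cH(X)^{-1}]=n$. Hence $S(X\|\cH(X))=S(\cH(X))-S(X)$. This map $\cH$ is invertible, whereas that construction, with $\cG(X)=X$, produces no invertible map other than the identity.
\end{example}

\begin{example}
Let $\cG(X)=X_{11}$ and $\cH(X)=X_{22}$ on $\HH^2$. Then (b) fails, so even the exponential cone has no model over difference-of-entropies cones. Together with Theorem~\ref{thm:hierarchy}(i), this shows that the two families are incomparable.
\end{example}

\section{Separating the cones}\label{sec:separate}

Exponential cones do contribute to the one-form~\eqref{eq:oneform}, so Theorem~\ref{thm:hierarchy} needs a further idea. We show that these contributions force $f$ to have curvature, and then find qubit directions in which $f$ is too flat.

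\subsection{Curvature of exponential cones}

Let $\psi(s)\coloneqq s-1-\log s$. For positive numbers $a$, $b$ and $\rho$, we have
\begin{equation}\label{eq:bregman}
a\log(a/b)-\bigl(a(1+\log\rho)-\rho b\bigr)=a\,\psi(\rho b/a)\geq0.
\end{equation}
The subtracted linear function is the tangent to $a\log(a/b)$ along the ray $a/b=\rho$.

\begin{lemma}\label{lem:curvature}
Let $f$ and its model be as in Section~\ref{sec:law}. Let $p(\eps,\theta)$ be a semialgebraic map on $(0,\eps_1)\times(1,2)$ that is affine in $\theta$ and takes values in a compact subset of $\interior\dom f$. Write a dot for $\partial/\partial\theta$. Then there are $\eps_0>0$, an open interval $J\subseteq(1,2)$ and a constant $\kappa$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item On $(0,\eps_0)\times J$, we have $\bigl(\sum_kw_k\dot\ell_k\bigr)^2\leq\kappa\,\partial_\theta^2(f\circ p)$.
\item If the model uses only exponential cones, then for each $\eps<\eps_0$ there is a $\theta\in J$ at which $\bigl(\sum_k\dot w_k\dot\ell_k\bigr)^2\leq\kappa\,\partial_\theta^2(f\circ p)$.
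\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:multipliers}. For an exponential cone, write $g_i=a_i\log(a_i/b_i)-t_i$ and $W_i=\beta_ia_i$. Refine the decomposition so that each $\dot W_i$ also has constant sign on each open cell. We take the cells to be cylindrical over the $\theta$-axis. The lowest cell over an open interval has the form $\{0<\eps<e(\theta)\}$ with $e$ continuous and positive. It therefore contains a rectangle $U=(0,\eps_0)\times J$.

Let $\mathcal{E}$ index the exponential cones for which $W_i>0$ on $U$ and $\varphi_i=a_i/b_i$ is not constant on $U$. The other exponential cones contribute nothing to~\eqref{eq:law}. Write $\ell_i=\log\varphi_i$ for $i\in\mathcal{E}$.

Let $u,u'\in U$, and put $z_s=(1-s)z(u)+sz(u')$ for $0<s\leq1$. Since $z(u)$ minimizes $\Lambda_u$ over $\cC$, and every $g_i$ is convex,
\begin{equation*}
\sum_{i\in\mathcal{E}}\beta_i(u)\bigl((1-s)g_i(z(u))+sg_i(z(u'))-g_i(z_s)\bigr)\leq s\bigl(\Lambda_u(z(u'))-\Lambda_u(z(u))\bigr).
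\end{equation*}
Divide by $s$ and let $s\downarrow0$. Using~\eqref{eq:bregman} on the left, and $g_i(z(u'))\leq0$ on the right, we obtain
\begin{equation}\label{eq:two-point}
\sum_{i\in\mathcal{E}}\beta_i(u)\,a_i(u')\,\psi\!\left(\frac{\varphi_i(u)}{\varphi_i(u')}\right)\leq f(p(u'))-f(p(u))-\inp{\nabla f(p(u))}{p(u')-p(u)}.
\end{equation}

This inequality has two consequences. First, each $W_i$ with $i\in\mathcal{E}$ is bounded on $U$. To see this, fix $u_1,u_2\in U$ with $\varphi_i(u_1)\neq\varphi_i(u_2)$. The larger of the two numbers $\psi(\varphi_i(u_j)/\varphi_i(u'))$, for $j=1,2$, is bounded away from zero uniformly in $u'$. The right-hand side of~\eqref{eq:two-point} is bounded, so $a_i$ is bounded. The multiplier $\beta_i$ is bounded by Lemma~\ref{lem:multipliers}. Second, letting $u'$ approach $u$ in the $\theta$ direction and comparing second-order terms gives
\begin{equation}\label{eq:curvature}
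\sum_{i\in\mathcal{E}}W_i\dot\ell_i^{\,2}\leq\partial_\theta^2(f\circ p).
\end{equation}

By Theorem~\ref{thm:law} and~\eqref{eq:invisible}, we have $\sum_kw_k\dot\ell_k=\sum_{i\in\mathcal{E}}W_i\dot\ell_i$. Part (a) follows from~\eqref{eq:curvature} and the Cauchy--Schwarz inequality.

For part (b), differentiate~\eqref{eq:law} with respect to the $\theta$ coordinate of $u$, and then set $u'=u$. This gives
\begin{equation*}
\sum_k\dot w_k\dot\ell_k=\sum_{i\in\mathcal{E}}\dot W_i\dot\ell_i=2\sum_{i\in\mathcal{E}}\bigl(\partial_\theta\sqrt{W_i}\bigr)\sqrt{W_i}\,\dot\ell_i.
\end{equation*}
Each $\sqrt{W_i}$ is monotone in $\theta$ and bounded on $U$. So the integral over $J$ of $\sum_{i\in\mathcal{E}}|\partial_\theta\sqrt{W_i}|$ is bounded independently of $\eps$. Choose a $\theta$ at which the integrand is at most its mean, and apply the Cauchy--Schwarz inequality and~\eqref{eq:curvature} again.
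\end{proof}

\subsection{Proof of Theorem~\ref{thm:hierarchy}(i) and (ii)}

Both parts use the same family $p=(X,Y)$ of $2\times2$ matrices,
\begin{equation}\label{eq:family}
Y=\I+\eps(\sigma_x+\theta\sigma_z),\qquad X=Y+\eps\sigma_z+\eps^2\theta\,\I,\qquad\theta\in(1,2).
\end{equation}
This family is affine in $\theta$, and converges uniformly to $(\I,\I)$ as $\eps\downarrow0$. All error terms below are uniform in $\theta$.

\begin{lemma}\label{lem:flat}
Let $f$ be either $S(\cdot\|\cdot)$ or the function $\chi$ in~\eqref{eq:chi}. Then $\partial_\theta^2(f\circ p)=O(\eps^6)$.
\end{lemma}
\begin{proof}
Let $Y_{s,c}=\I+s\sigma_z+c\sigma_x$, and define
\begin{equation*}
\Phi(\eps,s,c)\coloneqq f\bigl(Y_{s,c}+\eps\sigma_z(\I+s\sigma_z),\,Y_{s,c}\bigr).
\end{equation*}
This function is analytic near the origin, and $f\circ p=\Phi(\eps,\eps\theta,\eps)$.

When $c=0$, both arguments are diagonal, and the ratios $1\pm\eps$ of their entries do not depend on $s$. By homogeneity, $\Phi(\eps,s,0)$ is affine in $s$. Conjugating by $\sigma_z$ shows that $\Phi$ is even in $c$. Hence $\partial_s^2\Phi$ is divisible by $c^2$.

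At a point $(Y,Y)$, both choices of $f$ equal a constant multiple of $\tr Y$, and their gradient in the first argument is a constant multiple of $\I$. So $\Phi(0,s,c)$ and $\partial_\eps\Phi(0,s,c)$ are affine in $s$, and $\partial_s^2\Phi$ is also divisible by $\eps^2$. Therefore $\partial_s^2\Phi=O(\eps^2c^2)$, and $\partial_\theta^2(f\circ p)=\eps^2\,\partial_s^2\Phi(\eps,\eps\theta,\eps)=O(\eps^6)$.
\end{proof}

Let $\nu(\theta)=\sqrt{1+\theta^2}$ and $q(\theta)=\nu'(\theta)^2=\theta^2/(1+\theta^2)$. A model on any convex neighbourhood of $(\I,\I)$ restricts to a model on a small ball around this point. So we may take $\dom f$ to be such a ball, and choose $\eps_1$ small enough for Lemma~\ref{lem:curvature} to apply.

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(ii)]
Let $f=S(\cdot\|\cdot)$. The eigenvalues of $Y$ are $b_\pm=1\pm\eps\nu(\theta)$, with spectral projections $Q_\pm=\frac12\bigl(\I\pm(\sigma_x+\theta\sigma_z)/\nu(\theta)\bigr)$. Hence
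\begin{equation*}
\dot b_\pm=\pm\eps\nu'(\theta),\qquad\tr[XQ_\pm]=b_\pm\pm\eps\nu'(\theta)+\eps^2\theta,\qquad\tr\dot X=2\eps^2.
\end{equation*}
As in~\eqref{eq:oneform},
\begin{equation*}
\sum_kw_k\dot\ell_k=\tr\dot X-\sum_\pm\tr[XQ_\pm]\,\frac{\dot b_\pm}{b_\pm}=2\eps^2-2\eps^2q(\theta)+O(\eps^3)=\frac{2\eps^2}{1+\theta^2}+O(\eps^3).
\end{equation*}
If a model existed, then Lemmas~\ref{lem:curvature}(a) and~\ref{lem:flat} would make this quantity $O(\eps^3)$ on $(0,\eps_0)\times J$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(i)]
By Example~\ref{ex:limit}, it is enough to treat $f=\chi$. The eigenvalues of $X$, $Y$ and $X+Y$ are, respectively,
\begin{equation*}
1+\eps^2\theta\pm\eps\nu(\theta+1),\qquad1\pm\eps\nu(\theta),\qquad2+\eps^2\theta\pm2\eps\nu(\theta+\tfrac12).
\end{equation*}
Each eigenvalue $\lambda$ of $X$ or $Y$ contributes $\dot\lambda^2/\lambda$ to $\sum_k\dot w_k\dot\ell_k$, and each eigenvalue of $X+Y$ contributes $-\dot\lambda^2/\lambda$. Therefore
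\begin{equation*}
\sum_k\dot w_k\dot\ell_k=2\eps^2\bigl(q(\theta+1)+q(\theta)-2q(\theta+\tfrac12)\bigr)+O(\eps^3).
\end{equation*}
The second derivative $q''(\theta)=(2-6\theta^2)/(1+\theta^2)^3$ is negative on $[1,3]$. So the expression in brackets is bounded away from zero for $\theta\in(1,2)$. This contradicts Lemmas~\ref{lem:curvature}(b) and~\ref{lem:flat}.
\end{proof}

\begin{remark}
Part (i) also applies to the key rate cone for the pinching of a $4\times4$ matrix onto two blocks. Conjugating $X\oplus Y$ by a Hadamard matrix on the block index gives a matrix whose diagonal blocks both equal $(X+Y)/2$. The relative entropy between this matrix and its pinching is $\chi(X,Y)+\log(2)\tr[X+Y]$.
\end{remark}

\subsection{The role of flat directions}

The next result shows that some loss of strong convexity is unavoidable in the preceding proofs. It uses the device of taking roots to reduce the curvature of a logarithm, as in~\cite{FSP}.

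\begin{proposition}\label{prop:strong}
Let $f=\alpha+\sum_kw_k\log\varphi_k$ be logarithmic and strongly convex on a compact convex semialgebraic set $D$. If each $w_k$ is bounded and each $\log\varphi_k$ is Lipschitz on $D$, then $\epi f$ has a model over exponential cones.
\end{proposition}
\begin{proof}
Split each $w_k$ into its positive and negative parts, and invert $\varphi_k$ in the second. We may then assume that $w_k\geq0$. For a positive integer $N$, let $a_k=Nw_k$ and $b_k=Nw_k\varphi_k^{-1/N}$, so that $f=\alpha+\sum_ka_k\log(a_k/b_k)$. Let $\cC$ be the convex hull of the points $(p,\alpha(p),a(p),b(p))$ with $p\in D$. This set is semialgebraic by Carath\'eodory's theorem. Consider the constraints
\begin{equation*}
(\bar p,\bar\alpha,\bar a,\bar b)\in\cC,\qquad t\geq\bar\alpha+\sum_k\bar a_k\log(\bar a_k/\bar b_k).
\end{equation*}
They are feasible whenever $t\geq f(\bar p)$. Conversely, write a point of $\cC$ as a convex combination, with weights $\lambda_j$, of the points associated with $p_j\in D$. Applying~\eqref{eq:bregman} with $\rho=\varphi_k(\bar p)^{1/N}$ gives
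\begin{equation*}
t\geq\sum_j\lambda_jf(p_j)-\sum_{j,k}\lambda_jNw_k(p_j)\,\psi\bigl((\varphi_k(\bar p)/\varphi_k(p_j))^{1/N}\bigr).
\end{equation*}
Since $\psi(e^s)\leq s^2$ for $|s|\leq1$, the last sum is $O(1/N)\sum_j\lambda_j\|p_j-\bar p\|^2$. For large $N$, strong convexity then gives $t\geq f(\bar p)$.
\end{proof}

Ordered eigenvalues are Lipschitz functions of a matrix. So the proposition applies to $S(X\|Y)+\rho\tr[X^2+Y^2]$, for every $\rho>0$, on any compact convex semialgebraic set of positive definite pairs. We make no claim that the resulting set $\cC$ is tractable.

\subsection{Proof of Theorem~\ref{thm:hierarchy}(iii)}

We first show that the flat directions of a quasi-entropy are rigid. The argument uses the variational formula for parallel sums, as in Kosaki's formula~\cite{Kosaki}, and is related to the known equality conditions for joint convexity~\cite{JR}.

\begin{lemma}\label{lem:rigid}
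Let $h$ be an operator convex function that is not rational, and suppose that
\begin{equation}\label{eq:additive}
S_h(X+X'\|Y+Y')=S_h(X\|Y)+S_h(X'\|Y')<\infty.
\end{equation}
Let $a,b>0$ be eigenvalues of $X$ and $Y$ such that $E_aQ_bY'\neq0$. Then $b/a=b'/a'$ for some positive eigenvalues $a'$ of $X'$ and $b'$ of $Y'$.
\end{lemma}
\begin{proof}
For $s>0$, define
\begin{equation*}
m_s(X,Y)\coloneqq\min_{Z\in\mathbb{C}^{n\times n}}\ \tr[Z^\dag XZ]+s\tr[(\I-Z)Y(\I-Z)^\dag].
\end{equation*}
This is a minimum of linear functions, so it is superadditive. The objective decouples over the blocks $E_aZQ_b$. Hence $Z$ is a minimizer exactly when
\begin{equation}\label{eq:minimizer}
E_aZQ_b=\frac{sb}{a+sb}\,E_aQ_b\qquad\text{for all }(a,b)\neq(0,0),
\end{equation}
and $m_s(X,Y)=\sum_{(a,b)\neq(0,0)}\frac{sab}{a+sb}\tr[E_aQ_b]$.

Every operator convex function on $(0,\infty)$ has a representation~\cite{LR}
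\begin{equation*}
h(x)=h(1)+h'(1)(x-1)+c_0\frac{(x-1)^2}{x}+c_\infty(x-1)^2+\int_{(0,\infty)}\frac{(x-1)^2}{x+s}\,d\mu(s),
\end{equation*}
where $c_0,c_\infty\geq0$ and $\mu$ is a positive measure. Since $h$ is not rational, $\mu$ has infinite support. Up to linear terms, the quasi-entropies of the $c_0$ and $c_\infty$ terms are nonnegative multiples of the convex functions $\tr[XY^{-1}X]$ and $\tr[YX^{-1}Y]$. The quasi-entropy of the integrand is
\begin{equation*}
\tr Y+s^{-1}\tr X-s^{-1}(1+s)^2\,m_{1/s}(X,Y).
\end{equation*}
All of these functions are subadditive, and the last is continuous in $s$. So~\eqref{eq:additive} forces $m_s(X+X',Y+Y')=m_s(X,Y)+m_s(X',Y')$ for infinitely many $s$. For each such $s$, a minimizer $Z$ for the sum is also a minimizer for both summands.

Use primes for the spectral projections of $X'$ and $Y'$. By hypothesis, there is an eigenvalue $b'>0$ with $E_aQ_bQ'_{b'}\neq0$. Computing $E_aZQ'_{b'}$ from~\eqref{eq:minimizer} in two ways gives
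\begin{equation*}
\sum_{\tilde b}\frac{s\tilde b}{a+s\tilde b}\,E_aQ_{\tilde b}Q'_{b'}=\sum_{a'}\frac{sb'}{a'+sb'}\,E_aE'_{a'}Q'_{b'}.
\end{equation*}
This holds for infinitely many $s$, so it is an identity of rational functions. The left-hand side has a pole at $s=-a/b$. Every pole of the right-hand side has the form $s=-a'/b'$ with $a'>0$.
\end{proof}

The operator relative entropy has many more flat directions. Let $f$ be the closure of the convex function $\tr D_{\mathrm{op}}(X\|Y)$ on $\HH^2_{++}\times\HH^2_{++}$. This is the Belavkin--Staszewski relative entropy. We have
\begin{equation*}
\epi f=\{(t,X,Y) : (T,X,Y)\in\cK^2_{\mathrm{ore}}\text{ and }\tr T\leq t\text{ for some }T\}.
\end{equation*}
The set on the right is closed, because $T\succeq X-Y$ on $\cK^2_{\mathrm{ore}}$ and so a bound on $\tr T$ is a bound on $T$. It is therefore enough to show that $\epi f$ has no model.

For $x\in[1,2]$, define
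\begin{equation*}
v_x=\begin{bmatrix}1\\x\end{bmatrix},\qquad p(x)=(v_xv_x^\dag,\ x\,v_xv_x^\dag),\qquad F(x)=-(1+x^2)\log x.
\end{equation*}
If $V$ is invertible and $D\succ0$ is diagonal, then $(VV^\dag)^{-1/2}V$ is unitary, and so $D_{\mathrm{op}}(VV^\dag\|VDV^\dag)=-V\log(D)V^\dag$. Taking the columns of $V$ to be multiples of $v_x$ and $v_{x'}$ gives
\begin{equation}\label{eq:neighbourly}
f(\lambda p(x)+\lambda'p(x'))=\lambda F(x)+\lambda'F(x')\qquad\text{for all }x\neq x'\text{ and }\lambda,\lambda'\geq0.
\end{equation}
Here the cases $\lambda\lambda'=0$ follow because a closed convex function is continuous along segments in its domain.

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(iii)]
Suppose that $f$ has a model~\eqref{eq:normal} with $g_i(z)=S_{h_i}(X_i\|Y_i)-t_i$. If $h_i$ is rational, then the $i$th cone is semialgebraic and can be absorbed into $\cC$. So we assume that no $h_i$ is rational. Choose a lift $z(x)$ of $p(x)$ for each $x\in[1,2]$. For $x\neq x'$, let $z(x,x')$ be the midpoint of $z(x)$ and $z(x')$. By~\eqref{eq:neighbourly}, this is a lift of the midpoint of $p(x)$ and $p(x')$.

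\emph{Step 1: an infinite set of similar lifts.} Say that a triple $(i,j,k)$ is \emph{occupied} at $z$ if the $j$th largest eigenvalue $a$ of $X_i$ and the $k$th largest eigenvalue $b$ of $Y_i$ are positive, and $Q_bE_a\neq0$. We call $b/a$ the \emph{ratio} of the triple. For each triple that is occupied at $z(x)$, choose a unit vector $e_{ijk}(x)\in\im(Q_bE_a)$.

A unit sphere can be covered by finitely many sets of diameter less than $1$. So there is an infinite set of points $x$ on which the same triples are occupied, and on which the vectors $e_{ijk}(x)$ belonging to each triple are pairwise nonorthogonal. By Ramsey's theorem, this set has an infinite subset $\mathcal{T}$ such that
\begin{equation*}
I\coloneqq\{i : g_i(z(x,x'))=0\}
\end{equation*}
is the same for all distinct $x,x'\in\mathcal{T}$.

\emph{Step 2: only the constraints in $I$ matter.} Let $x\in\mathcal{T}$. Suppose that $z\in\cC$ satisfies $\pi(z)=p(x)$ and $g_i(z)\leq0$ for all $i\in I$. We claim that $\tau(z)\geq F(x)$. If not, take any other $x'\in\mathcal{T}$, and move $z(x,x')$ a short distance towards $\frac12(z+z(x'))$. The constraints in $I$ still hold by convexity, and the others still hold because they were strict. The value of $\pi$ is unchanged and $\tau$ decreases. This is impossible, as $z(x,x')$ is a lift.

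\emph{Step 3: the ratios take finitely many values.} Fix $x_0\in\mathcal{T}$. For $i\in I$, let $R_i$ be the finite set of quotients of a positive eigenvalue of $Y_i(x_0)$ by a positive eigenvalue of $X_i(x_0)$. Let $x\in\mathcal{T}\setminus\{x_0\}$. The convex function $g_i$ is nonpositive at $z(x)$ and $z(x_0)$, and is zero at their midpoint. Hence~\eqref{eq:additive} holds for the pairs $(X_i(x),Y_i(x))$ and $(X_i(x_0),Y_i(x_0))$.

If $(i,j,k)$ is occupied at $z(x)$, then $e_{ijk}(x)\in\im(Q_bE_a)$ is not orthogonal to $e_{ijk}(x_0)\in\im Y_i(x_0)$. So $E_aQ_bY_i(x_0)\neq0$, and Lemma~\ref{lem:rigid} shows that the ratio of the triple belongs to $R_i$. The same conclusion is immediate for $x=x_0$.

\emph{Step 4: a semialgebraic formula for the logarithm.} Let $\cZ_0$ be the set of $z\in\cC$ such that, for each $i\in I$, every occupied triple $(i,j,k)$ has its ratio in $R_i$, and $g_i(z)\leq0$. Under the condition on ratios, formula~\eqref{eq:quasi} involves only finitely many values of $h_i$, together with its two limits. Hence $\cZ_0$ is semialgebraic, and so is the function
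\begin{equation*}
F_0(x)\coloneqq\inf\{\tau(z) : z\in\cZ_0,\ \pi(z)=p(x)\}
\end{equation*}
on the set where it is finite. For $x\in\mathcal{T}$, Step 3 gives $z(x)\in\cZ_0$, and Step 2 then gives $F_0(x)=F(x)$.

The graph of $F_0$ lies in the zero set of a nonzero polynomial $P$. The function $P(x,F(x))$ is analytic on $(0,\infty)$ and has infinitely many zeros in $[1,2]$, so it vanishes identically. This contradicts the transcendence of $\log x$ over $\R(x)$.
\end{proof}

\section{Concluding remarks}

We have shown that the families of entropy cones offered by current solvers differ in what they can express, and that the differences already appear for qubits. The reduction to differences of entropies used in~\cite{HSF} cannot be made universal, however many variables or cones are added. For the slices covered by Theorem~\ref{thm:detect}, one trace evaluation decides whether the reduction is possible. These results concern exact models. They do not give lower bounds on running times, and they are consistent with the approximations in Example~\ref{ex:limit} and in~\cite{FSP}. We end with two questions.

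\paragraph{General slices}
Condition~\eqref{eq:necessary} is necessary for every pair of positive maps, but we have shown that it is sufficient only under the hypothesis of Theorem~\ref{thm:detect}. A criterion without this hypothesis would complete the automatic detection of differences of entropies.

\paragraph{Dual cones}
The exponential and positive semidefinite cones are linearly isomorphic to their duals. We do not know whether the dual of $\cK^n_{\mathrm{qre}}$ has a model over quantum relative entropy cones. A positive answer would allow dual problems to be solved with the existing primal barrier, and would avoid some uses of the conjugate barrier, whose efficient evaluation is posed as an open problem in~\cite{HSF}.

\end{document}
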